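# Approximation Schemes for Identifying a Bounded Number of Communities in Dynamic Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tantipathananandh, Berger-Wolf and Kempe cast dynamic community identification as a coloring problem. It charges for disagreeing with the observations, for switching communities ($\alpha$), and for each additional community that an individual joins ($\gamma$). They proved it APX-hard, and asked for provable guarantees, for scalability, and for an extension to arbitrary graphs.

For $\gamma=0$ and every $\alpha>0$, we give two randomized $(1+\varepsilon)$-approximation schemes. The first finds $k$ evolving communities in an arbitrary sequence of graphs, in time $O(n^2T\log(nT+1/\alpha))$ for fixed $k$ and $\varepsilon$. The second treats the original group objective in time $O(nT)$, provided that the number of simultaneous groups, the gaps between sightings of an individual, and the ratio of absence cost to visiting cost are bounded. For $\gamma>0$, both achieve ratio $(1+\varepsilon)(1+\gamma/\alpha)$. Given the hardness of Unique Games, no constant below $1+\gamma/\alpha$ can be achieved for all $k$, even on fully observed inputs.

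**Keywords:** Dynamic Social Networks, Community Identification, Approximation Schemes.

## 1. INTRODUCTION

Communities gain and lose members, and any one observation of them is noisy. Clustering each snapshot separately mistakes noise for change, while clustering the aggregate erases change. Tantipathananandh, Berger-Wolf and Kempe [20] balanced the two errors in a single objective. They found that its minimizers describe real populations well, but computed them by exhaustive search and showed that the general problem is APX-hard. Their method interprets the minimizer, so it matters how closely the minimum can be approached. A constant factor can exceed the whole difference in cost between a static and a dynamic explanation of the data.

Tantipathananandh and Berger-Wolf later gave approximation algorithms whose ratios depend on the cost parameters [18]. They also extended the objective to arbitrary graphs, and attacked it with a semidefinite relaxation and heuristic rounding [19]. Chen et al. [8] studied the parameterized complexity of a min-max variant. In other problems, switching costs sometimes preserve constant-factor approximability [1, 5], and sometimes make an easy problem hard to approximate [11].

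For a *single* graph and $k$ communities, approximation schemes are due to Giotis and Guruswami [9] and to Karpinski and Schudy [12]. They exploit density, which is lost once $T$ snapshots are chained together. To our knowledge, no approximation scheme was known for the dynamic problem with general switching cost, even for two communities.

In this paper, we show that switching costs are no obstacle to near-optimality when the number of communities is bounded.

- **Arbitrary graphs (Theorem 7).** With $k$ communities and $\gamma=0$, there is a $(1+\varepsilon)$-approximation whose running time, for fixed $k$ and $\varepsilon$, is nearly linear in $n^2T$. Nothing is assumed about the graphs, the community sizes, or the rate of change. The switching cost is part of the input, and pairs may carry weights within a bounded ratio.
- **The original group model (Theorem 10).** With at most $k$ groups per step, $\gamma=0$, and a bounded ratio of absence cost to visiting cost, there is a linear-time scheme whenever the gaps between sightings are bounded. The total number of communities is unrestricted here. If it is limited to $k$, we also obtain a polynomial-time scheme for individuals who are missed at random.
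- **The color cost (Corollary 11 and Theorem 1).** In both settings, ratio $(1+\varepsilon)(1+\gamma/\alpha)$ is achievable for every fixed $k$. Given the hardness of Unique Games, the constant $1+\gamma/\alpha$ is optimal as $k$ grows.

The main idea is to let the current solution determine its own time scale. We cut time into blocks in which *length times cost* is at most a large multiple of $\alpha^2$. Such blocks are long enough to be separated almost for free. They are also short enough that only a small, computable set of individuals needs to be reconsidered in each. We borrow random shifting from Baker [4] and Arora [2], and exhaustive sampling from [3, 10]. The strategy of fixing the clear cases before calling an additive approximation is from [12].

Section 2 defines the models and proves the lower bound. Sections 3 and 4 give the two schemes and do not depend on that proof.

## 2. PRELIMINARIES

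### 2.1 Problem Formulation

There is a set $X$ of $n\ge2$ individuals and there are $T$ time steps. An *interpretation* $f=(f_1,\dots,f_T)$ assigns a color $f_t(u)$ to each individual $u$ at each step $t$. Let $h(x,y)$ be the number of individuals on which colorings $x$ and $y$ differ. For $\alpha>0$ and $\gamma\ge0$, define

$$\operatorname{cost}(f)=\sum_{t=1}^TF_t(f_t)+\alpha\sum_{t=2}^Th(f_{t-1},f_t)+\gamma\sum_{u\in X}\bigl(|\{f_t(u):t\le T\}|-1\bigr).$$

We write OPT for the minimum. The *snapshot cost* $F_t$ takes one of two forms, both invariant under renaming colors.

**Graph model.** The colors are $[k]=\{1,\dots,k\}$. Step $t$ presents a graph $G_t$ on $X$ and a weight in $[1,B]$ for every pair of individuals. A coloring $x$ *violates* a pair if it is an edge with different colors or a non-edge with equal colors. The total violated weight is $F_t(x)$. This is the objective of [19], with $k$ colors.

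**Group model [20].** Step $t$ presents at most $k$ disjoint groups. Individuals in no group are unobserved. The groups of one step must receive distinct colors. An individual pays a *visiting* cost $\beta_2$ if it is in a group of another color. It pays an *absence* cost $\beta_1\ge0$ if a group of its own color meets without it. The least total over the group colorings is $F_t(x)$.

We assume $\beta_2>0$ and scale so that $\beta_2=1$. The palette is either *free* (the colors are $\mathbb N$, as in [20]) or *fixed* (the colors are $[k]$). For $0<\rho\le1$, an input is *$(D,\rho)$-regular* if each individual is observed at least $\rho D$ times in every $D$ consecutive steps. Thus fully observed inputs are $(1,1)$-regular. Inputs in which nobody is missed $D$ times in a row are $(D,1/D)$-regular.

Running times count arithmetic operations, and approximation guarantees are on the expected cost. Throughout, $\varepsilon,\delta\in(0,1]$.

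### 2.2 Complexity of the Problem

Both models are NP-hard with two colors and $\gamma=0$. For graphs, this holds already for $T=1$ [9]. For groups, the fully observed case with $\beta_1=0$ and prohibitive $\alpha$ is the Gale–Berlekamp game [16].

Without a bound on $k$, the graph model is APX-hard for $T=1$ [7]. Without regularity, the group model is APX-hard with three groups per step, by the reduction in [20], which also works for $\gamma=0$. It remains to account for the color cost. We use the following statement.

> **(UG)** For every $\eta>0$ there is a finite abelian group $\Gamma$ for which the following is NP-hard. Given a bipartite multigraph $(W,V,E)$ with an equation $y(v)=y(w)+c_e$ over $\Gamma$ for each edge $e=(w,v)$, distinguish instances in which a $1-\eta$ fraction of the equations can be satisfied from those in which at most an $\eta$ fraction can.

This is the bipartite linear form of the Unique Games Conjecture, equivalent to the usual form by [13]. A proof of the conjecture has recently been announced [14].

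**THEOREM 1.** *Assume (UG), and fix $\alpha,\gamma,\varepsilon>0$. There is a $k$ for which approximating OPT within $1+\gamma/\alpha-\varepsilon$ is NP-hard. This holds in the graph model with unit weights. It also holds in the fully observed group model, for either palette and any $\beta_1\ge0$.*

PROOF. We want nearly every switch to lead to a new color in the unsatisfiable case, although few groups exist at any time. We achieve this by sending each individual along the in-order traversal of a binary tree. Fix a large constant $d$, and let $M=2^{d+1}-1$, $\eta=M^{-3}$, $q=|\Gamma|$ and $k=dq+1$.

*Phases.* Form a tree whose nodes at level $j\le d$ are the sequences of $j$ elements of $\{\mathsf L,\mathsf R\}\times V$. Order its nodes recursively: first the subtrees of the $\mathsf L$-children, then the node, then the subtrees of the $\mathsf R$-children. Time consists of one *phase* per node, in this order. The root owns one *club*. Every other node $p$ owns clubs $(p,a)$ for $a\in\Gamma$.

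*Individuals.* A random individual makes the following independent choices for each level $j=1,\dots,d$. It picks $w_j\in W$ with probability proportional to degree, and a uniform $a_j\in\Gamma$. For each word $\omega\in\{\mathsf L,\mathsf R\}^j$, it picks a uniform edge $e_\omega=(w_j,v_\omega)$ at $w_j$.

Let $p_\emptyset$ be the root, and let $p_{\omega s}$ be $p_\omega$ extended by $(s,v_{\omega s})$. The individual's clubs are the root club $K_\emptyset$ and the clubs $K_\omega=(p_\omega,a_{|\omega|}+c_{e_\omega})$.

In time order, the $M$ nodes $p_\omega$ alternate between leaves and internal nodes. Each internal node is the lowest common ancestor of the two neighboring leaves. The individual attends a leaf's club during that leaf's phase, and the ancestor's club strictly between two consecutive leaves. Before its first leaf and after its last, it attends the root club. Hence it attends $K_\omega$ in the phase of $p_\omega$, and changes clubs at most $M+1$ times.

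This distribution has polynomial support. By rounding probabilities, choose a polynomial-size population whose uniform distribution is within total variation distance $\eta$ of it.

The groups of a phase are its occupied clubs. Subtrees are intervals of time, so these clubs belong to the current node or its ancestors, and there are at most $k$ of them. In the graph model, the groups become disjoint cliques. Each phase lasts more than $(\alpha+\gamma)Mn$ steps.

*Completeness.* Suppose $y$ satisfies a $1-\eta$ fraction of the equations. Give the root club its own color. If $p$ is at level $j$ and its last vertex is $v$, give $(p,a)$ the color $(j,a-y(v))$. Individuals take the colors of their clubs, so all snapshot costs vanish. If $e_\omega$ is satisfied, then $K_\omega$ has color $(j,a_j-y(w_j))$, which depends only on the level $j=|\omega|$. Each $e_\omega$ is uniform in $E$. Including the rounding error,

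$$\mathrm{OPT}/n\le\alpha(M+1)+\gamma(d+2\eta M).$$

*Soundness.* Suppose at most an $\eta$ fraction can be satisfied. A random labeling shows that $1/q\le\eta$. Consider an interpretation of cost at most $(\alpha+\gamma)Mn$. Each phase contains a step at which its color classes are exactly the groups. Let $\chi(p,a)$ be the color of club $(p,a)$ at such a step in the phase of $p$, and define the color of the root club likewise. Give empty clubs new colors, so that each $\chi(p,\cdot)$ is injective.

We claim that for $\omega\ne\omega'$, the clubs $K_\omega$ and $K_{\omega'}$ have equal $\chi$-colors with probability at most $2\eta$. If $|\omega|>|\omega'|$, the independent choice of $a_{|\omega|}$ bounds the probability by $1/q$.

If both words have length $j$, condition on all choices at smaller levels. The two colors are then $\chi_1(v_\omega,a_j+c_{e_\omega})$ and $\chi_2(v_{\omega'},a_j+c_{e_{\omega'}})$, for fixed functions $\chi_1,\chi_2$ that are injective in the second argument. Suppose they agree with probability $\zeta$. For each $w$, fix the edge $e'=(w,v')$ that maximizes the conditional probability of agreement when used as $e_{\omega'}$. Put $\xi(w,a)=\chi_2(v',a+c_{e'})$. For $e=(w,v)$, let $m_e$ count the $a$ with $\xi(w,a)=\chi_1(v,a+c_e)$. The average of $m_e/q$ is at least $\zeta$.

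Now order the colors at random, as in min-wise hashing [6] (see also [17]). Label each $w$ by the $a$ for which $\xi(w,a)$ comes first, and each $v$ by the $a$ for which $\chi_1(v,a)$ comes first. The equation of $e$ holds whenever the first of the at most $2q$ colors at its endpoints is one of the $m_e$ agreeing colors. This has probability at least $m_e/(2q)$. Thus $\zeta/2\le\eta$, proving the claim.

A random individual therefore has at least $M-M^2\eta$ colors in expectation. Every color after the first costs at least $\alpha+\gamma$. Including the rounding error,

$$\mathrm{OPT}/n\ge(\alpha+\gamma)(M-1-M^2\eta-M\eta)\ge(\alpha+\gamma)(M-2).$$

The ratio of the two bounds tends to $1+\gamma/\alpha$ as $d$ grows. □

## 3. FINDING NEAR-OPTIMAL COLORINGS OF GRAPHS

In this section we work in the graph model with $\gamma=0$. Given *any* interpretation $f$, of cost $C$, we construct one of expected cost at most $\mathrm{OPT}+6\delta C$. Repeating this step gives the scheme.

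We first observe that two colorings which fit one snapshot must be close to each other.

**LEMMA 2.** *For all $x,y\in[k]^X$ and every $t$, some permutation $\pi$ of $[k]$ satisfies $h(x,\pi y)\le k\sqrt{F_t(x)+F_t(y)}$.*

PROOF. Arrange the cells $x^{-1}(i)\cap y^{-1}(j)$ in a $k\times k$ table. Repeatedly select a largest cell that shares no row or column with an earlier selection. The selected cells define $\pi$, and $h(x,\pi y)$ is the total size of the others.

Each unselected cell $Y$ shares a row or column with a selected cell $Y'$ with $|Y'|\ge|Y|$. Every pair in $Y\times Y'$ is monochromatic under exactly one of $x,y$, so one of them violates it. Different cells $Y$ give different pairs. Hence $\sum_Y|Y|^2\le F_t(x)+F_t(y)$, and Cauchy–Schwarz completes the proof. □

### 3.1 Dividing Time into Blocks

Put $f_0=f_1$, and for an interval $I\subseteq[1,T]$ let

$$c(I)=\sum_{t\in I}\bigl(F_t(f_t)+\alpha h(f_{t-1},f_t)\bigr).$$

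Let $\mu=13k/\delta$. We call $I$ *calm* if $|I|\,c(I)\le(\mu\alpha)^2$.

Let $T'$ be the power of two with $T\le T'<2T$, and choose $r$ uniformly from $\{0,\dots,T'-1\}$. Start with the window $[1-r,2T'-r]$. Repeatedly halve any window whose intersection with $[1,T]$ has at least two steps and is not calm. The nonempty intersections of the final windows with $[1,T]$ are the *blocks*. Each block is calm or consists of a single step.

The *block problem* for $I=[a,b]$ asks for colorings $g_a,\dots,g_b$ and a permutation $\tau$ of $[k]$ minimizing

$$\Phi(g,\tau)=\alpha h(f_{a-1},g_a)+\sum_{t=a}^bF_t(g_t)+\alpha\sum_{t=a+1}^bh(g_{t-1},g_t)+\alpha h(g_b,\tau f_b).$$

The first and last terms are the *boundary terms*. We omit the first if $a=1$ and the last if $b=T$. Denote the minimum by $\mathrm{opt}(I)$. Taking $g=f$ and the identity permutation shows that $\mathrm{opt}(I)\le c(I)$.

**LEMMA 3.** *Solutions of the block problems can be joined into an interpretation whose cost is at most the sum of their values. Moreover, $\mathbb E\sum_I\mathrm{opt}(I)\le\mathrm{OPT}+\delta C$.*

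PROOF. Let $\tau_j$ be the permutation chosen in block $j$, and rename the colors of block $j$ by $\tau_1\cdots\tau_{j-1}$. The two boundary terms at each junction then refer to the same coloring. The first assertion follows from the triangle inequality.

Let $f^*$ be optimal. Call $t<T$ a *cut* if it ends a block. For each cut, Lemma 2 gives a permutation $\pi_t$ with

$$h(f^*_t,\pi_tf_t)\le r_t:=k\sqrt{F_t(f_t)+F_t(f_t^*)}.$$

Let $\pi_0$ be the identity. On block $[a,b]$, use $g=\pi_{a-1}^{-1}f^*$ and, if $b<T$, use $\tau=\pi_{a-1}^{-1}\pi_b$. By the triangle inequality,

$$\sum_I\mathrm{opt}(I)\le\mathrm{OPT}+2\alpha\sum_{\text{cuts }t}r_t.\tag{1}$$

Also $\sum_tr_t^2\le2k^2C$, since $\mathrm{OPT}\le C$.

Let $\lambda_t$ be the length of a shortest non-calm interval containing $t$, or $\infty$ if there is none. A cut at $t$ arises by halving a window of some length $2^{j+1}\ge\lambda_t$, and then $2^j$ divides $t+r$. So $t+r$ is divisible by the least $2^i$, $i\ge 0$, that is at least $\lambda_t/2$. Therefore $t$ is a cut with probability at most $2/\lambda_t$.

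We bound these probabilities by a Vitali covering argument. Scan the non-calm intervals in order of increasing length, and keep each one that is disjoint from those already kept. A shortest non-calm interval containing $t$ meets a kept interval $J$ that is no longer than it. Thus $\lambda_t\ge\max\{|J|,\operatorname{dist}(t,J)\}$ for some kept $J$. Summing over the kept intervals,

$$\sum_t\frac1{\lambda_t^2}\le\sum_J\Bigl(\frac{3|J|}{|J|^2}+2\sum_{i>|J|}\frac1{i^2}\Bigr)\le\sum_J\frac5{|J|}\le\sum_J\frac{5c(J)}{(\mu\alpha)^2}\le\frac{5C}{(\mu\alpha)^2}.$$

By Cauchy–Schwarz, the last term of (1) has expectation at most

$$4\alpha\cdot\frac{\sqrt{5C}}{\mu\alpha}\cdot k\sqrt{2C}\le\frac{13kC}{\mu}=\delta C.\qquad\square$$

### 3.2 Isolating the Uncertain Individuals

Fix a block $I=[a,b]$ with length $\ell$ and $c=c(I)$. If $c=0$, then $f$ is optimal on the block, so assume $c>0$. Put

$$R=2(k+\mu)\sqrt{c/\ell},\qquad\theta=\begin{cases}\min\{\alpha,\ell R\}&\text{if $I$ is calm,}\\ R&\text{otherwise.}\end{cases}$$

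If $I$ is calm, then

$$c/\alpha\le\mu\sqrt{c/\ell}\le R.\tag{2}$$

If it is not, then $\ell=1$ and $\alpha<\sqrt c/\mu\le R$. Since $c\le\ell R^2$, we have $c/\theta\le R$ in both cases.

Given permutations $\pi$ and $\tau$, let $x=\pi f_a$ be the *reference coloring*. Let $s(u)$ be the size of the color class of $u$ under $x$. Let $d_t(u)$ count the pairs containing $u$ that $x$ violates at step $t$, and let

$$e(u)=\sum_{t\in I}\max\{d_t(u)-R,0\}.$$

Define $U=U(\pi,\tau)$ as the set of individuals satisfying at least one of the following conditions:

1. $s(u)<(2B+5)R$;
2. $e(u)\ge\theta/(B+1)$;
3. $I$ is calm, and $u$ would pay a boundary term by holding color $x(u)$ throughout $I$.

**LEMMA 4.** *Let $(g,\tau)$ be an optimal solution of the block problem. For some $\pi$, we have $|U|\le13kBR$, and $g_t(u)=x(u)$ for all $u\notin U$ and $t\in I$.*

PROOF. Some $t\in I$ has $F_t(f_t)+F_t(g_t)\le2c/\ell$. By Lemma 2, choose $\pi$ with $h(g_t,\pi f_t)\le k\sqrt{2c/\ell}$. Let $Z$ be the set of individuals whose color under $g$ differs from $x$ at some step of $I$.

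A member of $Z$ is counted by $h(g_t,\pi f_t)$, or switches inside $I$ under $f$ or $g$. There are no such switches if $\ell=1$. Otherwise $I$ is calm, and each of $f,g$ has at most $c/\alpha$ of them. By (2), $|Z|\le R$.

*The size of $U$.* At most $k(2B+5)R$ individuals satisfy Condition 1. For $u\notin Z$ and each $t\in I$, the coloring $g_t$ violates at least $d_t(u)-R$ pairs containing $u$. Hence $\sum_{u\notin Z}e(u)\le2c$, and at most $2(B+1)c/\theta\le2(B+1)R$ individuals outside $Z$ satisfy Condition 2. An individual outside $Z$ satisfying Condition 3 pays $\alpha$ in $\Phi(g,\tau)$, so by (2) there are at most $R$ of these. Adding $|Z|$ gives $|U|\le13kBR$.

*The inclusion $Z\subseteq U$.* Suppose $u\in Z\setminus U$, and recolor $u$ with $x(u)$ throughout $I$. Consider a step $t$ at which its color changes. At least $s(u)-R$ members of its reference class lie outside $Z$, and at most $d_t(u)$ of these are nonadjacent to $u$. So before the change, at least $s(u)-R-d_t(u)$ pairs containing $u$ were violated. Afterwards, at most $d_t(u)+R$ are. Since Condition 1 fails, the snapshot cost changes by at most

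$$(B+1)(d_t(u)+R)-s(u)\le(B+1)\max\{d_t(u)-R,0\}-3R.$$

Let $p\ge1$ be the number of such steps. Since Condition 2 fails, the total change in snapshot cost is less than $\theta-3pR$.

If $I$ is calm, then $u$ now pays no switching or boundary cost, because Condition 3 fails. Either $p=\ell$, and then $\theta-3pR<0$; or $p<\ell$, and then $u$ has saved a switch of cost $\alpha\ge\theta$. If $I$ is not calm, the snapshot cost falls by more than $2R$, while the boundary terms rise by at most $2\alpha\le2R$. In every case $\Phi$ strictly decreases, contradicting optimality. □

### 3.3 Coloring the Uncertain Individuals

We need an additive approximation that tolerates arbitrarily large unary costs. The argument is that of [10], and this tolerance was observed in [12]. We include a proof for completeness.

**LEMMA 5.** *Consider $N$ variables $z_u$ over an alphabet $\Sigma$, with objective $\sum_u\varphi_u(z_u)+\sum_{\{u,v\}}\psi_{uv}(z_u,z_v)$, where $0\le\psi_{uv}\le1$ and the $\varphi_u$ are arbitrary. For $0<\eta\le1$, an assignment whose expected value is within $\eta N^2$ of the minimum can be found in time $2^{\operatorname{poly}(\log|\Sigma|,1/\eta)}N^2$.*

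PROOF. Split the variables evenly into $p=\lceil1/\eta\rceil$ parts $U_1,\dots,U_p$. For each part, draw a multiset $S_i$ of $s=\lceil8\eta^{-2}\ln(2|\Sigma|)\rceil$ independent uniform samples from all $N$ variables. Let $z^0$ be optimal. Obtain $z^i$ from $z^{i-1}$ by giving each $u\in U_i$ the value $z$ that minimizes

$$\varphi_u(z)+\frac Ns\sum_{v\in S_i\setminus U_i}\psi_{uv}(z,z_v^{i-1}).$$

Since $S_i$ is independent of $z^{i-1}$, the second term is an unbiased estimate of $\sum_{v\notin U_i}\psi_{uv}(z,z_v^{i-1})$. By Hoeffding's lemma, its largest error over $z\in\Sigma$ has expectation at most $N\sqrt{\ln(2|\Sigma|)/(2s)}\le\eta N/4$. Each variable therefore loses at most $\eta N/2$ in expectation. Pairs inside the parts lose at most $\sum_i\binom{|U_i|}2\le\eta N^2/2$ in total. So $z^p$ meets the bound.

Finally, $z^p$ is determined by the $ps$ values $z_v^{i-1}$ with $v\in S_i$. We try all possibilities and return the best resulting assignment. □

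**LEMMA 6.** *A solution of the block problem with expected value at most $\mathrm{opt}(I)+5\delta c$ can be found in time $2^{\operatorname{poly}(k,B,1/\delta)}n^2\ell$.*

PROOF. Try all pairs $\pi,\tau$, discard those with $|U|>13kBR$, and return the best result. It suffices to analyze the pair supplied by Lemma 4. Fix every individual outside $U$ at its reference color. With $\kappa=26kB(k+\mu)$, the number of remaining individuals is $N\le\kappa\sqrt{c/\ell}$.

Let $m=\lceil B\kappa\mu/\delta\rceil$. Divide $I$ into at most $m$ segments of at most $\lceil\ell/m\rceil$ steps. Define $\tilde\Phi$ like $\Phi$, except that each pair inside $U$ is evaluated at step $t$ using its colors at the *first* step of the segment containing $t$.

If $\ell=1$, then $\tilde\Phi=\Phi$. Otherwise $I$ is calm, so $N\ell\le\kappa\sqrt{c\ell}\le\kappa\mu\alpha$. A switch inside a segment affects at most $N$ pairs for at most $\ell/m$ steps. It therefore contributes at most $BN\ell/m\le\delta\alpha$ to $|\Phi-\tilde\Phi|$. Both objectives charge $\alpha$ for that switch, so

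$$|\Phi-\tilde\Phi|\le\delta\min\{\Phi,\tilde\Phi\}.\tag{3}$$

For $u\in U$, let $z_u$ list its colors at the first steps of the segments. There are at most $k^m$ such lists. A pair inside $U$ contributes to $\tilde\Phi$ a function of $(z_u,z_v)$ with values in $[0,B\ell]$. Every other nonconstant term involves the colors of only one member of $U$. Given $z_u$, a shortest-path computation minimizes these terms for $u$; call the result $\varphi_u(z_u)$.

Divide by $B\ell$ and apply Lemma 5 with $\eta=\delta/(B\kappa^2)$. This minimizes $\tilde\Phi$ with expected error at most $\eta B\ell N^2\le\delta c$. By (3), the expected value of $\Phi$ is at most

$$(1+\delta)\bigl((1+\delta)\,\mathrm{opt}(I)+\delta c\bigr)\le\mathrm{opt}(I)+5\delta c.$$

Computing $U$ and all cost tables takes time $2^{\operatorname{poly}(k,m)}n^2\ell$ for each pair $\pi,\tau$. □

### 3.4 Approximation Ratio and Time Complexity

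We can now derive the main theorem.

**THEOREM 7.** *In the graph model with $k$ colors, weights in $[1,B]$, $\gamma=0$ and any $\alpha>0$, an interpretation of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time*

$$2^{\operatorname{poly}(k,B,1/\varepsilon)}\;n^2T\log(nT+1/\alpha).$$

PROOF. We have $\mathrm{OPT}=0$ exactly when all $G_t$ are the same disjoint union of at most $k$ cliques, which we test directly. Otherwise, $\mathrm{OPT}\ge\min\{1,\alpha\}$.

Take $\delta=\varepsilon/24$. Lemmas 3 and 6 turn an interpretation of cost $C$ into one of expected cost at most $\mathrm{OPT}+\varepsilon C/4$, in time $2^{\operatorname{poly}(k,B,1/\varepsilon)}n^2T$. Start from the one-color interpretation and repeat $j$ times with fresh randomness. The expected cost is then at most

$$\frac{\mathrm{OPT}}{1-\varepsilon/4}+4^{-j}Bn^2T\le(1+\varepsilon/3)\,\mathrm{OPT}+4^{-j}Bn^2T.$$

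It suffices to take $j=O\bigl(\log\frac{BnT}{\varepsilon\min\{1,\alpha\}}\bigr)$. □

## 4. GROUP COLORING BY SAMPLING

We now turn to $(D,\rho)$-regular inputs of the group model, again with $\gamma=0$. Once the groups are colored, the individuals can be optimized independently [20, Lemma 2]. For $\gamma=0$, each is a shortest-path problem. We show that the exhaustive search over group colorings can be confined to small samples.

If $T<D$, we search exhaustively. Otherwise, divide time into *rounds* of between $D$ and $2D$ consecutive steps, and put

$$\Lambda=2D(1+\beta_1),\qquad A=\max\{\alpha,D\},\qquad L=\Bigl\lceil\frac{4A}{\delta\rho D}\Bigr\rceil,\qquad K=\frac{5\Lambda}{\delta\rho D}.$$

Note that $\Lambda L\le KA$, and that $K$ depends on neither $D$ nor $\alpha$.

### 4.1 Checkpoints

Given a group coloring, let $x_j(u)$ be the most frequent color among the groups containing $u$ in round $j$. Break ties by earliest occurrence. Choose a uniformly random residue modulo $L$, and call the rounds $j>1$ in that class *checkpoints*.

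If checkpoint $j$ starts at step $t$, replace the term $\alpha h(f_{t-1},f_t)$ of the objective by

$$\alpha h(f_{t-1},x_j)+\alpha h(x_j,f_t).$$

We call the result the *checkpoint cost*. It is a function of both the group and the individual colorings, and it is at least the true cost.

**LEMMA 8.** *The expected minimum checkpoint cost is at most $(1+\delta)\mathrm{OPT}$.*

PROOF. Take an optimal solution $f^*$ with its group coloring. Let $c_j^*$ be its cost inside round $j$, which starts at step $t$. If $f_t^*(u)\ne x_j(u)$, then $u$ either switches inside the round or pays for visits on at least half of its sightings there. So it pays at least $\min\{\alpha,\rho D/2\}$. Making $j$ a checkpoint therefore adds at most

$$2\alpha h(f_t^*,x_j)\le\frac{4A}{\rho D}\,c_j^*\le\delta Lc_j^*.$$

This happens with probability at most $1/L$. □

Start a new *block* at each checkpoint, and assign the two new switching terms to the blocks before and after it, respectively. The cost of a block depends only on its own colorings and on the group coloring of the next checkpoint.

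The *pattern* of a checkpoint is the partition of its groups by color. If solutions of consecutive blocks agree on the pattern between them, we can rename colors to make them agree on its coloring. It therefore suffices to solve each block for each pair of end patterns, and then to find a shortest path through the patterns.

### 4.2 Solving a Block

**LEMMA 9.** *For given end patterns, a block can be solved within an expected factor $(1+\delta)^2$ by enumerating the group colorings of $\operatorname{poly}(k,K,1/\delta)$ rounds.*

PROOF. Let the block have $L'\le L$ rounds. If $\alpha\le\Lambda/\delta$, then $L\le K/\delta$. We then enumerate the colorings of the whole block and the next checkpoint, which gives the exact optimum. So assume $\alpha>\Lambda/\delta$, which implies $A=\alpha$.

*Segments.* Divide the block into segments of $\lfloor\delta\alpha/\Lambda\rfloor$ rounds, the last possibly shorter. There are at most $\lceil2K/\delta\rceil$ segments. In an optimal block solution, let every individual keep throughout each segment its color at the start of that segment. This does not increase the switching cost. An individual pays at most $\Lambda$ per round in snapshot costs, so it loses at most $\delta\alpha$ for each segment in which it had switched. At the price of a factor $1+\delta$, we may thus consider only trajectories that are constant on segments. Let $\sigma$ be the group coloring of this optimal solution.

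*The algorithm.* From each segment, draw $s=\lceil(8kK/\delta)^2\rceil$ independent uniform rounds. Enumerate the group colorings of the sampled rounds and the end checkpoints, subject to the given patterns. For each one:

1. Estimate each individual's snapshot cost for each color and segment by the sample mean times the number of rounds in the segment.
2. Give each individual a trajectory of least estimated cost, counting all switching terms exactly.
3. Color the groups outside the checkpoints optimally for these trajectories, by one assignment problem per step.

Return the best result. With a free palette, all colors absent from the enumerated rounds have equal estimates. In Step 2 they can therefore be represented by one color, which in the analysis we take to be unused by $\sigma$.

*Analysis.* Consider the enumerated coloring that agrees with $\sigma$ up to renaming. Step 3 does at least as well as $\sigma$, so we may evaluate the trajectories against $\sigma$, one individual at a time.

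Fix an individual. Let $V$ and $\hat V$ be its true and estimated costs, with minimizers $z^*$ and $\hat z$, and let $v=V(z^*)$. We show that $\mathbb EV(\hat z)\le(1+\delta)v$.

Let $\ell_j(a)$ be the individual's cost of holding color $a$ throughout round $j$. Let $o_j$ be its number of sightings in that round. Then

$$0\le\ell_j(a)\le\Lambda,\qquad\sum_a|\ell_j(a)-o_j|\le k\Lambda,\qquad\ell_j(a)+\ell_j(a')\ge\rho D\quad(a\ne a').\tag{4}$$

The second bound holds because each step contributes at most $1+k\beta_1$ to the sum. The third holds because every sighting is a visit for at least one of the two colors.

Put $H=\Lambda L'$, which bounds the true and the estimated snapshot cost of any trajectory. Put $\theta=\min\{\alpha,\rho DL'/2\}$, so that $H\le K\theta$.

*Case 1: $v\ge\theta/2$.* By (4), the vector $(\ell_j(a)-o_j)_a$ has Euclidean norm at most $k\Lambda$. Its sample mean over a segment therefore has expected Euclidean error at most $k\Lambda/\sqrt s$. The sample mean of $o_j$ has expected error at most $\Lambda/\sqrt s$. Summing over segments gives $\mathbb E\sup_z|\hat V(z)-V(z)|\le2kH/\sqrt s$. Hence

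$$\mathbb EV(\hat z)-v\le4kH/\sqrt s\le8kKv/\sqrt s\le\delta v.$$

*Case 2: $v<\theta/2$.* Now $z^*$ pays no switching term. Any other trajectory $z$ either pays one, so that $\hat V(z)\ge\theta$, or has a different constant color. In the latter case, (4) gives $\hat V(z)+\hat V(z^*)\ge2\theta$. Thus $\hat z=z^*$ unless $\hat V(z^*)\ge\theta$.

The estimate $\hat V(z^*)$ has mean $v$ and is a sum of independent variables in $[0,H/s]$. Its variance is therefore at most $Hv/s$. By Chebyshev's inequality, it reaches $\theta$ with probability at most $4Hv/(s\theta^2)$. In any event, $V(\hat z)\le\hat V(\hat z)+H\le\hat V(z^*)+H\le2H$. Hence

$$\mathbb EV(\hat z)-v\le8K^2v/s\le\delta v.\qquad\square$$

### 4.3 Approximation Ratio and Time Complexity

**THEOREM 10.** *Consider $(D,\rho)$-regular inputs of the group model with at most $k$ groups per step, $\gamma=0$ and any $\alpha>0$. An interpretation of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $(2D)^{DP}nT$ with a free palette, and in time $2^{DP}nT$ with a fixed palette. Here $P=\operatorname{poly}(k,1+\beta_1/\beta_2,1/\rho,1/\varepsilon)$.*

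PROOF. Take $\delta=\varepsilon/7$. The shortest path through the patterns costs no more than the computed block solutions for the patterns of a checkpoint optimum. By Lemmas 8 and 9, its expected cost is at most $(1+\delta)^3\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

Each enumeration involves at most $Q=D\cdot\operatorname{poly}(k,K,1/\delta)$ groups. These have at most $k^Q$ colorings with a fixed palette, and at most $Q^Q$ up to renaming with a free palette. The same bounds apply to the number of patterns. Each coloring is processed in time $\operatorname{poly}(Q)\,n$ per step of the block. □

Theorem 10 also covers individuals who are missed at random. Suppose that each individual is observed at each step independently with probability at least a constant $p$. An adversary then arranges the observed individuals into at most $k$ groups per step. By the Chernoff bound, the input is $(\lceil16p^{-1}\ln(nT)\rceil,\,p/2)$-regular with probability at least $1-1/(nT)$. On such inputs, the fixed-palette algorithm runs in polynomial time for fixed $k$, $\beta_1/\beta_2$ and $\varepsilon$.

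Finally, we restore the color cost.

**COROLLARY 11.** *Let $\gamma\ge0$, and keep the other hypotheses of Theorem 7 or Theorem 10. An interpretation of expected cost at most $(1+\varepsilon)(1+\gamma/\alpha)\mathrm{OPT}$ can be found within the same time bound.*

PROOF. Run the algorithm with switching cost $\alpha+\gamma$ and no color cost. Every additional color requires a switch, so this objective is at least the true one. It is also at most $1+\gamma/\alpha$ times the true one. □

## 5. CONCLUSIONS

With a bounded number of communities and no color cost, the best dynamic interpretation of any sequence of graphs can be approximated to any fixed accuracy in nearly linear time. The same holds for regularly observed groups when the ratio of absence cost to visiting cost is bounded. Neither result limits the switching cost or the length of the observation period. The color cost is different: assuming (UG) and P $\ne$ NP, the approximation threshold over all fixed $k$ is exactly $1+\gamma/\alpha$.

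Several questions remain. We do not know the threshold for a particular small $k$ when $\gamma>0$, and our graph model has no unobserved pairs. The dependence on $k$ and $1/\varepsilon$ is exponential, and we have not evaluated the algorithms experimentally. Lemma 3 holds for any block solver, however, so it can also be combined with practical heuristics.
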